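\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\wmaj}{\stackrel{\rm w}{\succeq}}
\newcommand{\bs}{\boldsymbol}

\begin{document}
\begin{frontmatter}

\title{A short proof of stochastic comparisons for series and parallel
systems with heterogeneous components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider two series systems whose components follow the exponentiated scale
model with a common baseline and scale, and whose survival copulas are
Archimedean with generators $\phi_1$ and $\phi_2$. Bashkar, Torabi and Asadi
showed that the first system has the stochastically smaller lifetime if
$\phi_2^{-1}\circ\phi_1$ is super-additive and the first vector of shape
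parameters weakly supermajorizes the second. We give a self-contained proof
consisting of one convex set and one telescoping sum. It uses no theory of
Schur-convex functions and no smoothness of the generators. The same lemma
gives their comparisons, under weak supermajorization, of parallel systems with
independent exponentiated Nadarajah--Haghighi components in which only the
shape parameter $\alpha$ or only the scale parameter varies. In the latter case
their restriction $\alpha\le1$ is not needed.
\end{abstract}

\begin{keyword}
Archimedean copula \sep Exponentiated Nadarajah--Haghighi distribution \sep
Majorization \sep Parallel system \sep Series system \sep Stochastic order.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Given component lifetimes $X_1,\ldots,X_n$, write $X_{1:n}$ for the smallest and
$X_{n:n}$ for the largest. A series system fails at time $X_{1:n}$ and a
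parallel system at time $X_{n:n}$. The effect of heterogeneity on these two
order statistics has been examined for many models: see \cite{kk} for Weibull
components, \cite{fz,kc} for exponentiated Weibull components, \cite{lf} for
components joined by an Archimedean copula, and \cite{bz} for a survey.

Two models concern us here. In the exponentiated scale (ES) model, a lifetime
has distribution function $[G(\lambda x)]^{\alpha}$, where $G$ is a baseline
distribution function and $\alpha,\lambda>0$. The exponentiated
Nadarajah--Haghighi distribution ${\rm ENH}(\alpha,\lambda,\beta)$, due to
Lemonte \cite{lem} and built on \cite{nh}, has distribution function
\begin{equation}\label{enh}
\big[1-\exp\{1-(1+\lambda x)^{\alpha}\}\big]^{\beta},\qquad x>0,
\end{equation}
with $\alpha,\lambda,\beta>0$.

Bashkar, Torabi and Asadi \cite{bta} compared systems in both models. We take as
their main theorem the most general one, \cite[Theorem 3.10]{bta}, restated
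below as Theorem~\ref{series}. It orders two ES series systems with a common
baseline and scale when the shape vectors are ordered by weak supermajorization
and the generators of the Archimedean survival copulas satisfy a
super-additivity condition. Their proof differentiates the survival function of
the system, verifies the Schur--Ostrowski criterion using the second derivative
of a generator, passes to weak majorization by \cite[Theorem 3.A.8]{moa}, and
changes the copula by \cite[Lemma A.1]{lf}. Arab, Hadjikyriakou and Oliveira
\cite{aho} apply the same differential criterion to general transformation
models.

Two shorter routes are known. Nadeb, Torabi and Dolati
\cite[Theorem 3.3]{ntd} treat Schur-concave survival copulas and marginal
survival functions that are increasing and concave in a parameter. Their result
yields the theorem when combined with the Schur-concavity of Archimedean copulas
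and \cite[Lemma A.1]{lf}; its proof rests on \cite[3.A.8 and 3.B.2]{moa}. The
work closest to ours is that of Torrado
\cite[Proposition 3.3 and Remark 3.4]{tor}. For parallel systems, she observes
through a second derivative that the inverse generator composed with a concave
marginal is convex in the parameter. She then uses the Schur-convexity of sums
of convex functions \cite[3.C.1]{moa}, its extension to weak majorization, and
the ordering of the two copulas. Both routes leave the essential step to the
theory of Schur-convex functions. The standard proofs of the facts they quote
insert an auxiliary vector to reduce weak majorization to majorization, and then
break the majorization into a chain of two-coordinate transfers.

Our proof keeps the convex function used by Torrado and dispenses with that
theory. Convexity is read off from a sublevel set, without differentiating the
generator or its inverse. The passage from one parameter vector to the other is
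the single line \eqref{tel}. That line is the classical Abel summation argument
for the inequality of Tomi\'c \cite{tom} and Weyl \cite{wey} (see also
\cite{np}), written as a telescoping sum. The change of copula is the usual
computation behind \cite[Lemma A.1]{lf}. We claim none of these devices as new.
The point is that, assembled in this way, they give a complete proof in a few
lines with no quoted result, and that the same lines serve for all three
majorization theorems of \cite{bta}.

Section~2 fixes the notation. Section~3 begins with the lemma and applies it
first to independent parallel systems and then to dependent series systems. The
proof of the main theorem consists of Lemma~\ref{key} and the display
\eqref{chain}; it does not depend on Section~3.1.

\section{Basic definitions and prerequisites}

The words increasing and decreasing are used in the weak sense.

\begin{definition}
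Let $X$ and $Y$ have distribution functions $F_X,F_Y$ and, where needed,
densities $f_X,f_Y$. We write
\begin{itemize}
\item[(i)] $X\le_{\rm st}Y$ if $P(X>x)\le P(Y>x)$ for every $x$;
\item[(ii)] $X\le_{\rm lr}Y$ if $f_Y/f_X$ is increasing on $(0,\infty)$;
\item[(iii)] $X\le_{\rm disp}Y$ if $F_Y^{-1}-F_X^{-1}$ is increasing on $(0,1)$;
\item[(iv)] $X\le_{\rm c}Y$ if $F_Y^{-1}\circ F_X$ is convex on $[0,\infty)$.
\end{itemize}
\end{definition}

These are the usual stochastic, likelihood ratio, dispersive and convex
transform orders; see \cite{ss}. We use the last three only for lifetimes with
positive densities on $(0,\infty)$.

By a \emph{generator} we mean a continuous, decreasing, convex function
$\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$ and
$\phi(\infty):=\lim_{t\to\infty}\phi(t)=0$. Its pseudo-inverse is
$\psi(v)=\inf\{t\ge0:\phi(t)\le v\}$, with $\inf\emptyset=\infty$. The function
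$\psi$ is decreasing and is finite on $(0,1]$. By the continuity of $\phi$,
\begin{equation}\label{inv}
\phi(\psi(v))=v,\qquad\text{and}\qquad
\psi(v)\le t\iff\phi(t)\le v,
\end{equation}
for $v\in[0,1]$ and $t\ge0$. An Archimedean copula is a copula of the form
\[
C_\phi(v_1,\ldots,v_n)=\phi\big(\psi(v_1)+\cdots+\psi(v_n)\big).
\]
The $n$-monotone generators used in \cite{bta} are decreasing and convex, so all
of them are covered, including those that vanish at a finite point. A function
$f$ on $[0,\infty)$ is \emph{super-additive} if $f(s+t)\ge f(s)+f(t)$ for all
$s,t\ge0$. The same inequality then holds for any finite number of terms.

\begin{definition}
Let $a_{(1)}\le\cdots\le a_{(n)}$ be the ordered coordinates of $\bs a$. We say
that $\bs a$ \emph{weakly supermajorizes} $\bs b$, and write $\bs a\wmaj\bs b$,
if
\[
\sum_{i=1}^k a_{(i)}\le\sum_{i=1}^k b_{(i)},\qquad k=1,\ldots,n.
\]
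\end{definition}

In particular, $\bs a\wmaj\bs b$ whenever $a_i\le b_i$ for every $i$.

\section{Main results}

All the comparisons under majorization come from one lemma.

\begin{lemma}\label{key}
Let $\phi$ be a generator with pseudo-inverse $\psi$, and let
$q:(0,\infty)\to(0,1)$ be decreasing and convex. If $\bs a,\bs b\in(0,\infty)^n$
and $\bs a\wmaj\bs b$, then
\[
\sum_{k=1}^n\psi\big(1-q(a_k)\big)\ge\sum_{k=1}^n\psi\big(1-q(b_k)\big).
\]
\end{lemma}

\begin{proof}
The function $h(a)=\psi(1-q(a))$ is finite and decreasing. It is convex, since
by \eqref{inv} its epigraph is the convex set
\[
\{(a,t)\in(0,\infty)\times[0,\infty):\ q(a)+\phi(t)\le1\}.
\]
Arrange both vectors increasingly and put $D_k=\sum_{i\le k}(b_i-a_i)\ge0$, with
$D_0=0$. Let $-c_k$ be the right derivative of $h$ at $b_k$, and put $c_0=c_1$.
Then $c_0\ge c_1\ge\cdots\ge c_n\ge0$, and the supporting line at $b_k$ gives
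\begin{equation}\label{tel}
h(a_k)-h(b_k)\ \ge\ c_k(D_k-D_{k-1})\ \ge\ c_kD_k-c_{k-1}D_{k-1}.
\end{equation}
Summed over $k$, the right-hand side telescopes to $c_nD_n\ge0$.
\end{proof}

\subsection{Independent samples}

We first compare parallel systems in which either $\alpha$ or $\lambda$ varies
between components. Part (i) below is \cite[Theorems 3.2 and 3.3]{bta}. Part
(ii) is \cite[Theorems 3.4 and 3.5]{bta}, where it is assumed that $\alpha\le1$.

\begin{theorem}\label{parallel}
Let $X_1,\ldots,X_n$ be independent, and let $X_1^*,\ldots,X_n^*$ be
independent. Then $X_{n:n}\ge_{\rm st}X^*_{n:n}$ in each of the following cases,
for all positive values of the parameters:
\begin{itemize}
\item[\rm(i)] $X_i\sim{\rm ENH}(\alpha_i,\lambda,\beta)$,
$X_i^*\sim{\rm ENH}(\alpha_i^*,\lambda,\beta)$ and
$\bs\alpha\wmaj\bs\alpha^*$;
\item[\rm(ii)] $X_i\sim{\rm ENH}(\alpha,\lambda_i,\beta)$,
$X_i^*\sim{\rm ENH}(\alpha,\lambda_i^*,\beta)$ and
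$\bs\lambda\wmaj\bs\lambda^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $x>0$. The distribution function \eqref{enh} equals $(1-q)^\beta$, where
\[
q=\kappa\big(\alpha\log(1+\lambda x)\big),\qquad \kappa(t)=\exp(1-e^t).
\]
On $(0,\infty)$ the function $\kappa$ takes values in $(0,1)$ and is decreasing.
It is also convex there, because $\kappa''(t)=e^t(e^t-1)\kappa(t)$. The argument
$\alpha\log(1+\lambda x)$ is increasing and concave in each of $\alpha$ and
$\lambda$ separately, so $q$ is decreasing and convex in each. Let $\bs a$ and
$\bs b$ be the two vectors of varying parameters. Lemma~\ref{key} with
$\phi(t)=e^{-t}$ and $\psi=-\log$ gives
\[
P(X_{n:n}\le x)=\prod_{i=1}^n\big(1-q(a_i)\big)^\beta
\le\prod_{i=1}^n\big(1-q(b_i)\big)^\beta=P(X^*_{n:n}\le x).\qedhere
\]
\end{proof}

The other comparisons of parallel systems in \cite{bta}, their Theorems
3.6--3.8, involve no majorization. We include them for completeness. Parts (i)
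and (iii) below are proved as in \cite{bta}. Part (ii) is stated there for
$\alpha<1$ and $B<1$; a direct look at the quantile function gives the wider
range.

\begin{theorem}\label{beta}
Let $X_i\sim{\rm ENH}(\alpha,\lambda,\beta_i)$, $i=1,\ldots,n$, be independent,
and let $X_i^*\sim{\rm ENH}(\alpha^*,\lambda^*,\beta_i^*)$, $i=1,\ldots,n$, be
independent. Put $B=\sum_i\beta_i$ and $B^*=\sum_i\beta_i^*$.
\begin{itemize}
\item[\rm(i)] If $\alpha=\alpha^*$ and $\lambda=\lambda^*$, then
$X_{n:n}\ge_{\rm lr}X^*_{n:n}$ if and only if $B\ge B^*$.
\item[\rm(ii)] If $\alpha=\alpha^*\le1$, $\lambda=\lambda^*$ and $B\ge B^*$,
then $X_{n:n}\ge_{\rm disp}X^*_{n:n}$.
\item[\rm(iii)] If $\alpha\le\alpha^*$ and $B=B^*$, then
$X_{n:n}\ge_{\rm c}X^*_{n:n}$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $X_{n:n}\sim{\rm ENH}(\alpha,\lambda,B)$, with quantile function
$T\circ E_B$, where
\[
T(z)=\frac{(1+z)^{1/\alpha}-1}{\lambda},\qquad E_B(p)=-\log(1-p^{1/B}).
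\]

(i) The ratio of the densities is $(B/B^*)F^{B-B^*}$, where $F$ is the strictly
increasing function \eqref{enh} with $\beta=1$.

(ii) The value $E_B(p)$ increases with $B$. So does
$E_B'(p)=r/[p(p^{-r}-1)]$, where $r=1/B$, because $(p^{-r}-1)/r$ is a chord
slope of the convex function $r\mapsto p^{-r}$. For $\alpha\le1$ the function
$T'$ is positive and increasing. Hence
$(T\circ E_B)'\ge(T\circ E_{B^*})'$ on $(0,1)$.

(iii) Here
$F_{X_{n:n}}^{-1}(F_{X^*_{n:n}}(x))=[(1+\lambda^*x)^{\alpha^*/\alpha}-1]/\lambda$,
which is convex.
\end{proof}

The Lorenz ordering in \cite[Corollary 3.9]{bta} follows from (iii), since the
convex transform order implies the Lorenz order for such lifetimes \cite{ss}.

\subsection{Dependent samples with Archimedean survival copulas}

Fix a baseline distribution function $G$. We write
$\bs X\sim{\rm ES}(\bs\alpha,\lambda,\phi)$ when $X_i$ has distribution function
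$[G(\lambda x)]^{\alpha_i}$ and $\bs X$ has survival copula $C_\phi$. With
$u=G(\lambda x)$, the series system then satisfies
\[
P(X_{1:n}>x)=\phi\Big(\sum_{i=1}^n\psi(1-u^{\alpha_i})\Big).
\]
We now prove the main theorem, \cite[Theorem 3.10]{bta}. The absolute continuity
of $G$, assumed there, plays no role.

\begin{theorem}\label{series}
Let $\bs X\sim{\rm ES}(\bs\alpha,\lambda,\phi_1)$ and
$\bs X^*\sim{\rm ES}(\bs\alpha^*,\lambda,\phi_2)$ have the same baseline. If
$\psi_2\circ\phi_1$ is super-additive and $\bs\alpha\wmaj\bs\alpha^*$, then
$X_{1:n}\le_{\rm st}X^*_{1:n}$.
\end{theorem}

\begin{proof}
Fix $x$ and put $u=G(\lambda x)$. If $u$ is $0$ or $1$, both survival
probabilities equal $1-u$. Otherwise $q(a)=u^a$ is decreasing and convex, with
values in $(0,1)$. Put $t_i=\psi_1(1-u^{\alpha_i^*})$ and $f=\psi_2\circ\phi_1$.
By \eqref{inv}, $\phi_1=\phi_2\circ f$ and $f(t_i)=\psi_2(1-u^{\alpha_i^*})$.
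Since $\phi_1$ and $\phi_2$ are decreasing, Lemma~\ref{key} and then
super-additivity give
\begin{equation}\label{chain}
\begin{split}
P(X_{1:n}>x)&\le\phi_1\Big(\sum_i t_i\Big)
=\phi_2\Big(f\Big(\sum_i t_i\Big)\Big)\\
&\le\phi_2\Big(\sum_i f(t_i)\Big)=P(X^*_{1:n}>x).
\end{split}
\end{equation}
This is the required inequality.
\end{proof}

The choice $\lambda=1$ gives the result for the proportional reversed hazards
model. The choice $G(x)=1-\exp\{1-(1+x)^\alpha\}$, $x>0$, with the $\beta_i$ as
exponents, gives the following.

\begin{corollary}
Let $X_i\sim{\rm ENH}(\alpha,\lambda,\beta_i)$ and
$X_i^*\sim{\rm ENH}(\alpha,\lambda,\beta_i^*)$, $i=1,\ldots,n$, have survival
copulas $C_{\phi_1}$ and $C_{\phi_2}$, respectively. If $\psi_2\circ\phi_1$ is
super-additive and $\bs\beta\wmaj\bs\beta^*$, then
$X_{1:n}\le_{\rm st}X^*_{1:n}$.
\end{corollary}

These two special cases are Corollaries 3.11 and 3.12 of \cite{bta}. The
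composition is printed there as $\phi_2\circ\psi_1$, but the hypothesis
inherited from the theorem concerns $\psi_2\circ\phi_1$.

\section{Conclusions}

The three majorization theorems of \cite{bta} are instances of Lemma~\ref{key},
with $q$ equal to $u^a$ or to $\exp\{1-(1+\lambda x)^\alpha\}$ regarded as a
function of $\alpha$ or of $\lambda$. The lemma needs only that $q$ and the
generator are decreasing and convex, and its proof is one supporting line per
component followed by a telescoping sum. The argument therefore applies to
generators with corners, for which the second derivative used in \cite{bta} does
not exist. It also shows that the scale comparison of independent ENH parallel
systems holds for every common shape parameter $\alpha>0$.

\end{document}
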